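\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{myTheorem}{Theorem}[section]
\newtheorem{myProp}[myTheorem]{Proposition}
\newtheorem{myLem}[myTheorem]{Lemma}
\newtheorem{myCor}[myTheorem]{Corollary}
\theoremstyle{remark}
\newtheorem{myRem}[myTheorem]{Remark}

\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\R{\mathbb{R}}
\def\dd{\,\mathrm{d}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\cS{\mathcal{S}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cJ{\mathcal{J}}

\title{The ball is the optimal refuge for a logistic population\\ in a hostile environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the shape of a refuge of prescribed volume whose population obeys the stationary logistic equation $-D\Delta u=u(1-u)$ with a homogeneous Dirichlet condition. We prove that the ball maximizes the total population, in every dimension $n\geq2$, for every volume and for every $D>0$. It is the only maximizer, up to null sets, as soon as a population can survive in it. More generally, we establish the mass concentration comparison under Schwarz symmetrization for this equation, although its reaction term is neither monotone nor convex. These results hold for every reaction $f\in C^3([0,1])$ which is positive on $(0,1)$, vanishes at $1$ and satisfies $0\leq sf'''(s)\leq-f''(s)$. Concavity alone is not enough: if $n\geq5$ and $f(s)=s-s^q$ with $q$ large, a suitable spherical shell carries a larger population than the ball of the same volume.
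\end{abstract}

\textbf{Keywords:} Shape optimization, logistic equation, total population, Schwarz symmetrization, mass concentration, gradient estimates.

\textbf{AMS Classification:} 49Q10; 35J61; 35B51; 35Q92; 35R35.

\section{Introduction}

\paragraph{Motivation}
A crop can be protected without pesticides by setting aside some land as a refuge for the natural predators of its pests (see, e.g.,~\cite{GIR}). Since this land is costly, one wants to know which shape makes the best use of a given area. Almeida, Jacob de Cordemoy, Moussa and Vauchelet~\cite{AJMV} addressed such questions for a toy model in which the protection solves a linear elliptic equation. They determined the optimal intervention zone and used symmetrization to compare domains of equal measure. In particular, under a homogeneous Dirichlet condition, the best domain is a ball~\cite[Remark~4.2]{AJMV}. Their argument uses the linearity of the model. A population of predators, however, reproduces and saturates, and its basic model is the logistic equation~\cite{CC,SKE}.

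For this equation, the Faber--Krahn inequality shows that the ball is the best shape for the \emph{survival} of the population. It does not determine the best shape for its \emph{size}, which is not an energy and can behave very differently. The total population has been much studied when the control is the distribution of resources in a fixed domain with a no-flux boundary~\cite{LOU,MNP,NY}. In that setting, the optimal configurations become more and more fragmented as the diffusion decreases~\cite{MNP,MRB}. In this paper the control is the refuge itself, its exterior is lethal, and we solve the problem completely.

\paragraph{Description of the optimal control problem}
Let $n\geq2$, $D>0$ and let $\Omega\subset\R^n$ be an open set of finite measure. It need not be bounded, connected or regular. The equilibrium density of the population in the refuge $\Omega$ is described by
\begin{equation}\label{modele}
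\arraycolsep=2pt
\left\{
\begin{array}{rcll}
-D\Delta u&=&f(u)&\text{ in }\Omega,\\
u&=&0&\text{ on }\partial\Omega,
\end{array}
\right.
\qquad 0\leq u\leq1.
\end{equation}
Unless stated otherwise, we assume that
\begin{equation}\label{H}\tag{H}
\begin{gathered}
f\in C^3([0,1]),\qquad f>0\text{ on }(0,1),\qquad f(1)=0,\\
0\leq sf'''(s)\leq-f''(s)\quad\text{for all }s\in[0,1].
\end{gathered}
\end{equation}
The main example is the logistic law $f(s)=s(1-s)$. Other examples are the logistic law with immigration $(s+b)(1-s)$, $b\geq0$, the food-limited law $s(1-s)/(1+bs)$, $0\leq b\leq1/2$, and the linear law $1-s$. Problem~\eqref{modele} has a largest weak solution $u_\Omega\in\HH^1_0(\Omega)$, which may be zero (see Appendix~\ref{appA}). Given a budget $L>0$, we consider
\begin{equation}\label{optimalcontrol}
\max\left\{\cJ(\Omega)\mid\Omega\subset\R^n\text{ open, }|\Omega|\leq L\right\},
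\qquad\text{where }\cJ(\Omega):=\int_\Omega u_\Omega .
\end{equation}

\paragraph{Notations}
We denote by $B_r$ the open ball of radius $r$ centered at $0$, and we set $m:=n-1$ and $\sigma:=|\partial B_1|$. We write $U_r:=u_{B_r}$, and radial functions are identified with functions of $\rho=|x|$. Elements of $\HH^1_0(\Omega)$ are extended by zero. The characteristic function of $E$ is $\chi_E$, the centered ball of measure $|E|$ is $E^\#$, and the Schwarz symmetrization of $u$ is $u^\#$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\paragraph{Main results}

\begin{myTheorem}\label{maintheo}
Let $n\geq2$, $D>0$, and assume~\eqref{H}. Let $R>0$ be such that $|B_R|=L$, and let $\Omega\subset\R^n$ be open with $|\Omega|\leq L$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{item1} One has $\cJ(\Omega)\leq\cJ(B_R)$, that is, the ball solves~\eqref{optimalcontrol}.
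\item\label{item2} If $\cJ(\Omega)=\cJ(B_R)>0$, then $u_\Omega$ is a translate of $U_R$, and $\Omega$ coincides with a ball of radius $R$ up to a null set.
\item\label{item3} For all $t\geq0$,
$$
\int_\Omega(u_\Omega-t)_+\leq\int_{B_R}(U_R-t)_+ .
$$
Hence $\int_\Omega j(u_\Omega)\leq\int_{B_R}j(U_R)$ for every continuous, convex and nondecreasing function $j$ with $j(0)=0$, and $\|u_\Omega\|_{\LL^p}\leq\|U_R\|_{\LL^p}$ for $1\leq p\leq\infty$.
\end{enumerate}
\end{myTheorem}

Thus neither splitting nor perforating a logistic refuge is ever profitable, however small $D$ is. One might expect this for every concave reaction. The next result shows that some further assumption is needed, at least in high dimension.

\begin{myTheorem}\label{counter}
Let $n\geq5$ and $D=1$. There exists a spherical shell $\Sigma\subset\R^n$ such that, for $f(s)=s-s^q$ and all sufficiently large $q$, one has $\cJ(\Sigma)>\cJ(\Sigma^\#)$.
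\end{myTheorem}

\paragraph{Symmetrization methods}
Talenti's theorem~\cite{TAL} compares pointwise the symmetrization of the solution of a Poisson problem with the solution of a radial problem. When an absorption term is kept in the radial problem, the classical conclusion is a comparison of mass concentrations, as in item~\ref{item3} (see~\cite{ATL}). This is the tool used in~\cite{AJMV}. For a semilinear equation, the method bounds the slope of $u^\#$ in terms of $\int_{\{u>t\}}f(u)$, and one must then compare this integral with its radial counterpart. This can be done if $f$ is monotone or convex (see~\cite{BAN,PLL}, and~\cite{MNT} for an application to the total population). The logistic law is neither. The comparison theorems of~\cite{HR} allow very general reactions, but their radial equation differs from the original one. For evolution problems with rearranged initial data, counterexamples to the concentration comparison are given in~\cite{ADHR}, including for positive reactions.

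For the logistic law, the energy of $u_\Omega$ equals $-\frac16\int u_\Omega^3$, so the P\'olya--Szeg\H{o} inequality gives the case $p=3$ of item~\ref{item3}. We have not found the case $p=1$ in the literature, even in the plane. For other non-energetic shape functionals, we refer to~\cite{HMP}, on existence and local stability of the ball with a semilinear state equation, and to~\cite{BMMTV}, on the regularity of optimal sets.

\paragraph{Summary of the methodology}
We do not symmetrize the equation. Instead, we derive a differential inequality for the largest population $\cP(V)$ that a volume $V$ can carry, as Kleiner did for the isoperimetric profile~\cite{KLE}. Consider an optimal refuge of volume $V=|B_R|$, and let $B_r$ be the ball whose solution has the same maximal slope at the boundary. A gradient comparison of Kr\"oger type~\cite{KRO} shows that the optimal density is nowhere steeper than $U_r$ at the same level. If $r\leq R$, the Brunn--Minkowski inequality then implies that the refuge is no better than $B_R$.

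If $r>R$, we use two properties of the radial problem. The first is that its adjoint state is a concave function of its state. It implies that enlarging the refuge where the slope is steepest yields at least as much population per unit volume as enlarging $B_r$. The second is that the population of a ball is a convex function of its volume, so that enlarging $B_r$ yields more than enlarging $B_R$. Consequently, any advantage over the ball grows with the volume, and we show that it would grow too fast to be compatible with $u\leq1$. No regularity theory for the free boundary is needed.

\paragraph{Paper structure}
Section~\ref{prelim} contains the existence of relaxed maximizers, the study of radial solutions and the optimality condition. Theorem~\ref{maintheo} is proved in Section~\ref{mainproof}. Section~\ref{addrem} gives the proof of Theorem~\ref{counter} and some remarks. Standard facts on subsolutions are collected in Appendix~\ref{appA}, and the gradient comparison is proved in Appendix~\ref{appB}.

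\section{Preliminary results}\label{prelim}

Since $f/D$ also satisfies~\eqref{H}, we take $D=1$ from now on. Assumption~\eqref{H} implies that $f$ is concave, that $|f''|$ is nonincreasing, that $s|f''(s)|$ is nondecreasing, and that $f'(1)<0$. We set $\kappa:=\max|f'|$ and
$$
f_1(s):=f(s)-sf'(s),\qquad f_2(s):=f(s)-sf'(s)+\tfrac12s^2f''(s).
$$
These functions are equal to $f(0)\geq0$ at $0$, and $f_1'=-sf''\geq0$, $f_2'=\frac12s^2f'''\geq0$. If $f(0)=0$, then $f'(0)>0$ and $f''(0)<0$, because $f\not\equiv0$. In all cases, $f_2\geq0$, $f_1>0$ on $(0,1]$, and $f(s)/s$ is strictly decreasing.

\subsection{The relaxed problem}

Let $\cS$ be the set of all $v\in\HH^1(\R^n)$ such that $0\leq v\leq1$, $|\{v>0\}|<\infty$ and $-\Delta v\leq f(v)$ in $\mathcal D'(\R^n)$. We define
$$
\cP(V):=\sup\left\{\int v\ \Big|\ v\in\cS,\ |\{v>0\}|\leq V\right\},
\qquad\cB(|B_r|):=\int U_r,\qquad\cB(0):=0 .
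$$
By Lemma~\ref{subsol}, $u_\Omega\in\cS$. Hence $\cJ(\Omega)\leq\cP(|\Omega|)$ and $\cB(V)\leq\cP(V)\leq V$. Our goal is to prove that $\cP=\cB$. For a measurable set $E$ of finite measure, we denote by $\cH(E)$ the space of functions of $\HH^1(\R^n)$ which vanish a.e.\ outside $E$. Solutions and subsolutions in $\cH(E)$ are defined in Appendix~\ref{appA}.

Set $R_c:=0$ if $f(0)>0$, and define $R_c$ by $\lambda_1(B_{R_c})=f'(0)$ if $f(0)=0$, where $\lambda_1$ is the first Dirichlet eigenvalue. In the second case, every nonzero $v\in\cS$ satisfies $\int|\nabla v|^2\leq\int vf(v)<f'(0)\int v^2$. The Faber--Krahn inequality therefore gives
\begin{equation}\label{small}
\cP(V)=\cB(V)=0\qquad\text{for }V\leq|B_{R_c}|.
\end{equation}

\begin{myProp}\label{exist}
If $\cP(V)>0$, then the supremum is attained. Moreover, if $u$ is any maximizer and $E:=\{u>0\}$, then $|E|=V$ and $u$ is a solution in $\cH(E)$.
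\end{myProp}

\begin{proof}
Since $f\geq0$, the set $\cS$ is stable under the dilations $v\mapsto v(\cdot/s)$, $s\geq1$. We use concentration-compactness~\cite{LIO}. A maximizing sequence $(v_j)$ is bounded in $\HH^1(\R^n)$, and hence in $\mathrm W^{1,1}(\R^n)$. On each unit cube $K$ of the integer grid, the H\"older and Sobolev inequalities give
$$
\int_Kv_j\leq C|K\cap\{v_j>0\}|^{1/n}\int_K(v_j+|\nabla v_j|).
$$
List the cubes by nonincreasing values of $|K\cap\{v_j>0\}|$, and let $x_j^i$ be the center of the $i$-th one. All the cubes other than the first $N$ carry a total mass of at most $CN^{-1/n}$.

Along a subsequence, $v_j(\cdot+x_j^i)$ converges weakly in $\HH^1$ and a.e.\ to some $v^i\in\cS$ for every $i$, and each difference $x_j^i-x_j^l$ is either eventually constant or tends to infinity. The first alternative is an equivalence relation between indices. Keeping one index in each class, we get
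$$
\sum_i|\{v^i>0\}|\leq V\qquad\text{and}\qquad\sum_i\int v^i\geq\cP(V).
$$
Thus some $v^i\neq0$ satisfies $\int v^i\geq|\{v^i>0\}|\,\cP(V)/V$. Its dilate whose positivity set has measure $V$ is a maximizer.

If $u$ is any maximizer, a dilation shows that $|E|=V$. By Lemma~\ref{subsol}, the largest solution in $\cH(E)$ belongs to $\cS$ and lies above $u$, so it is equal to $u$.
\end{proof}

\subsection{Radial solutions}

Let $r>R_c$. By~\cite{BO}, $U_r$ is the only positive solution of~\eqref{modele} in $B_r$. It is radial, $0<U_r<1$, and $g_r:=-U_r'$ is positive on $(0,r]$. The operator $\cL:=-\Delta-f'(U_r)$ satisfies $\cL U_r=f_1(U_r)>0$. Hence it obeys the maximum principle in $B_r$ and is invertible under Dirichlet conditions. After rescaling to a fixed ball, the implicit function theorem shows that $U_r$ depends on $r$ in a $C^2$ way. The \emph{adjoint state} $p_r>0$ is defined by
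$$
\cL p_r=1\ \text{ in }B_r,\qquad p_r=0\ \text{ on }\partial B_r .
$$
We also set
$$
\beta(r):=g_r(r),\qquad\Lambda(r):=\cB'(|B_r|),\qquad\eta_r:=\partial_rU_r-g_r,
$$
so that $\partial_r[U_r(r-s)]=\eta_r(r-s)$. We have $\cL\,\partial_rU_r=0$ in $B_r$ and $\partial_rU_r=\beta(r)$ on $\partial B_r$. Green's formula thus gives
\begin{equation}\label{Lambda}
\Lambda(r)=r^{-m}\int_0^r(g_r+\eta_r)\rho^m\dd\rho=\beta(r)\,|p_r'(r)|.
\end{equation}
Differentiating the radial equation with respect to $\rho$, we find
\begin{equation}\label{eta}
\cL\eta_r=mg_r/\rho^2>0\ \text{ in }B_r,\qquad\eta_r=0\ \text{ on }\partial B_r.
\end{equation}
This holds weakly across the origin, since $\eta_r$ is Lipschitz and $n\geq2$. Therefore $\eta_r>0$ and, by Hopf's lemma, $\beta'(r)=-\eta_r'(r)>0$.

As $r\downarrow R_c$, both $U_r(0)$ and $\beta(r)$ tend to $0$ (if $R_c>0$, use compactness and~\eqref{small}). As $r\to\infty$, the function $s\mapsto U_r(r-s)$ increases and converges in $C^1_{\rm loc}([0,\infty))$ to a positive nondecreasing solution $Y\leq1$ of $-Y''=f(Y)$ with $Y(0)=0$. Necessarily $Y(\infty)=1$, and thus
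$$
Y'=G_*(Y),\qquad\text{where }G_*(s):=\Big(2\int_s^1f\Big)^{1/2}.
$$
In particular, $\beta$ is an increasing bijection from $(R_c,\infty)$ onto $(0,\beta_*)$, where $\beta_*:=G_*(0)$.

We now attach to each boundary slope $\gamma>0$ two numbers $M_\gamma$, $\Lambda_\gamma$ and two functions $G_\gamma,k_\gamma\in C^2([0,M_\gamma))$.
\begin{itemize}
\item If $\gamma=\beta(r)<\beta_*$, we set $M_\gamma:=U_r(0)$ and $\Lambda_\gamma:=\Lambda(r)$, and we define $G_\gamma$ and $k_\gamma$ by $G_\gamma(U_r)=g_r$ and $k_\gamma(U_r)=p_r$.
\item If $\gamma=\sqrt\tau\,\beta_*$ with $\tau\geq1$, we set $M_\gamma:=1$, $\Lambda_\gamma:=1$, $G_\gamma:=\sqrt\tau\,G_*$ and $k_\gamma:=k_*/\tau$, where
$$
k_*(s):=G_*(s)\int_0^s\frac{1-t}{G_*(t)^3}\dd t.
$$
\end{itemize}
Then $M_\gamma$ is continuous in $\gamma$, $G_\gamma(s)$ is continuous on $\{(\gamma,s)\mid0\leq s<M_\gamma\}$, and $G_\gamma(0)=\gamma$. Moreover, $k_\gamma\geq0$, $k_\gamma(0)=0$ and, by~\eqref{Lambda} in the first case,
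\begin{equation}\label{kprime}
\gamma^2k_\gamma'(0)=\Lambda_\gamma .
\end{equation}

\begin{myProp}\label{concave}
For all $\gamma>0$, the function $k_\gamma$ is concave and
\begin{equation}\label{eqk}
-G_\gamma^2k_\gamma''+fk_\gamma'-f'k_\gamma\leq1\qquad\text{on }[0,M_\gamma).
\end{equation}
\end{myProp}

\begin{proof}
Assume first that $\gamma=\beta(r)$, and drop the indices. The equation $\cL p=1$ is~\eqref{eqk} with equality. Since $p'=-k'(U)g$, it follows that
$$
X:=-\rho^mg^3k''(U)=\rho^m\big(g+f(U)p'+f'(U)pg\big).
$$
Using $(\rho^mg)'=\rho^mf(U)$ and $(\rho^mp')'=-\rho^m(1+f'(U)p)$, we obtain $X'=-\rho^mf''(U)pg^2\geq0$. As $X(0)=0$, we conclude that $k''\leq0$.

Now write $G=G_*$ and $k=k_*$. From $GG'=-f$ we get $G^2k'+fk=1-s$, and by differentiation
$$
\psi:=-G^2k''=1-fk'+f'k,\qquad(G\psi)'=f''kG\leq0.
$$
Near $s=1$, both $f$ and $G$ are comparable to $1-s$, so $k$, $fk'$ and $\psi$ are bounded. Thus $G\psi\to0$ as $s\to1$, and $\psi\geq0$. This is the concavity.

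Let us check that $\psi\leq1$. The function $\xi:=G(1-\psi)=Gf^2(k/f)'$ satisfies $\xi(0)\geq0$, $\xi(1^-)=0$ and
$$
\xi'=\frac fG\Big(|f''|\,G^2\,\frac kf-1\Big)\qquad\text{on }(0,1).
$$
On a maximal interval where $\xi<0$, the quotient $k/f$ decreases, so the bracket is nonincreasing. Hence $\xi'$ cannot pass from negative to positive values there. This is impossible, because $\xi$ vanishes at both ends. Finally, for $\gamma=\sqrt\tau\beta_*$, the left-hand side of~\eqref{eqk} equals $\psi+(1-\psi)/\tau\leq1$.
\end{proof}

The next proposition says that the population of a ball is a strictly convex function of its volume, above the survival threshold.

\begin{myProp}\label{convex}
The function $\Lambda$ is strictly increasing on $(R_c,\infty)$, and $\Lambda<1$. In particular, $\gamma\mapsto\Lambda_\gamma$ is nondecreasing, and it is strictly increasing on $(0,\beta_*]$.
\end{myProp}

\begin{proof}
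For $\lambda=r^2$, set $W(\lambda):=\lambda|B_r|^{-1}\int U_r$. Then
\begin{equation}\label{LW}
\Lambda(r)=\Big(1-\frac2n\Big)\frac{W(\lambda)}\lambda+\frac2nW'(\lambda).
\end{equation}
Fix $r$, drop it from the notation, and let $f$, $f_1$, $f_2$ and their derivatives be evaluated at $U$. The function $x\mapsto U_{r\sqrt t}(\sqrt t\,x)$ solves $-\Delta v=tf(v)$ in $B_r$. Its first two derivatives $y$ and $y_2$ at $t=1$ vanish on $\partial B_r$ and satisfy
$$
\cL y=f,\qquad\cL y_2=2f'y+f''y^2.
$$
Since $y>0$, the quotient $W(\lambda)/\lambda$ increases. Moreover,
$$
r^2|B_r|\,W''(r^2)=\int(2y+y_2)=2\int pQ,\qquad\text{where }Q:=f+f'y+\tfrac12f''y^2 .
$$
By~\eqref{LW} and since $n\geq2$, it is enough to prove that $\int_0^r\rho^mpQ\dd\rho>0$.

By Hopf's lemma, $z:=y/U$ and $p/U$ are continuous and positive on $[0,r]$. By Proposition~\ref{concave}, $p/U=k(U)/U$ is nondecreasing in $\rho$. Direct computations give
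\begin{equation}\label{zQ}
-\operatorname{div}(U^2\nabla z)=U(f-f_1z),\qquad Q=(1+z)(f-f_1z)+f_2z^2.
\end{equation}
Set $N:=\rho^mU^2z'=\rho^m(Uy'-yU')$ and $\Theta:=(1+z)p/U$. Then $N(0)=N(r)=0$, and
\begin{equation}\label{pQ}
\rho^mpQ=-\Theta N'+\rho^mpf_2z^2 .
\end{equation}
Consider the open set $O:=\{\rho\in(0,r)\mid z(\rho)<\max_{[0,\rho]}z\}$.

\emph{First case: $O$ is empty.} Then $z'\geq0$, and an integration by parts gives
$$
\int_0^r\rho^mpQ\dd\rho\geq\int_0^r\rho^mp\,\big(Uz'^2+f_2z^2\big)\dd\rho\geq0 .
$$
If the last integral vanished, then $z$ would be constant and $f(0)=f_2(0)=0$. By~\eqref{zQ}, we would have $f(s)=zf_1(s)=O(s^2)$ as $s\to0$, which contradicts $f'(0)>0$.

\emph{Second case: $O$ is not empty.} Let $(a,b)$ be a component of $O$. Then $z\leq z(a)$ on $[0,b]$, so $z$, as a function on $B_r$, has a local maximum where $|x|=a$. By~\eqref{zQ}, $f-f_1z\geq0$ there, and thus $Q(a)\geq0$. Now, by~\eqref{H}, the expression
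$$
\frac Qy=\frac{f(U)}{Uz}+f'(U)+\frac12Uf''(U)\,z
$$
is strictly decreasing in each of the variables $U$ and $z$. Both are smaller on $(a,b)$ than at $a$. Hence $Q>0$ on $(a,b)$.

On $[0,r)\setminus O$, the functions $z$ and $\Theta$ are nondecreasing and $N\geq0$. For each component $(a,b)$ of $O$, we have $N(a)=0\leq N(b)$. Let $\widehat\Theta$ be equal to $\Theta$ outside $O$, and to $\Theta(a)$ on each component $(a,b)$. This function is bounded and nondecreasing on $[0,r)$, and
$$
\int_a^b\rho^mpQ\dd\rho>0\geq-\Theta(a)N(b)=-\int_a^b\widehat\Theta N'\dd\rho.
$$
Summing over the components and using~\eqref{pQ} outside $O$, we obtain
$$
\int_0^r\rho^mpQ\dd\rho>-\int_0^r\widehat\Theta N'\dd\rho=\int_{(0,r)}N\dd\widehat\Theta\geq0,
$$
because the nonnegative measure $\mathrm d\widehat\Theta$ does not charge $O$.

Thus $\Lambda$ is strictly increasing. Since $\cB(V)\leq V$ for all $V$, it follows that $\Lambda<1$.
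\end{proof}

\subsection{An optimality condition}

For a nonnegative Lipschitz function $u$ which is $C^1$ in $\{u>0\}$, we define its maximal boundary slope by
$$
\gamma(u):=\lim_{\delta\downarrow0}\ \sup_{\{0<u<\delta\}}|\nabla u|.
$$
The following proposition relates this slope to the derivative of $\cP$. The Lipschitz estimate in its proof follows~\cite{BHP}, and the blow-up at points of almost maximal slope follows~\cite{AC}.

\begin{myProp}\label{key}
Assume that $\cP(V)>0$ and that
$$
\ell:=\limsup_{h\downarrow0}\frac{\cP(V+h)-\cP(V)}h<\infty .
$$
Then every maximizer $u$ for $\cP(V)$ is Lipschitz, tends to $0$ at infinity, and solves $-\Delta u=f(u)$ in the open set $\{u>0\}$. Moreover, $\gamma(u)>0$ and $\Lambda_{\gamma(u)}\leq\ell$.
\end{myProp}

\begin{proof}
Set $E:=\{u>0\}$ and, for $v,\varphi\in\HH^1(\R^n)$,
$$
\langle v,\varphi\rangle:=\int(\nabla v\cdot\nabla\varphi+\kappa v\varphi),\qquad
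\mu(\varphi):=\int_Ef(u)\varphi-\int\nabla u\cdot\nabla\varphi .
$$
By Lemma~\ref{subsol}, $\mu=\Delta u+f(u)\chi_E$ is nonnegative. By Proposition~\ref{exist}, it vanishes on $\cH(E)$.

\emph{Step 1: the gain produced by an enlargement.} Let $k\in C^2([0,\|u\|_\infty])$ be nonnegative, with $k(0)=0<k'(0)$. Assume that $k'(u)$ is Lipschitz on $\R^n$ and that
\begin{equation}\label{adm}
-|\nabla u|^2k''(u)+f(u)k'(u)-f'(u)k(u)\leq1\qquad\text{a.e.\ in }E.
\end{equation}
Let $\zeta\in\HH^1(\R^n)$ satisfy $|\{\zeta\neq0\}\setminus E|\leq h$. Set $\tilde E:=E\cup\{\zeta\neq0\}$, let $\tilde u$ be the largest solution in $\cH(\tilde E)$, and set $w:=\tilde u-u$. By Lemma~\ref{subsol}, $0\leq w\leq1$ and $\int w\leq\cP(V+h)-\cP(V)$. We claim that
\begin{equation}\label{gain}
k'(0)\,\mu(\zeta)^2\leq\big(1+C_k\|w\|_\infty\big)\big(\cP(V+h)-\cP(V)\big)\langle\zeta,\zeta\rangle,
\end{equation}
where $C_k$ depends only on $f$ and $k$.

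Since $f(\tilde u)-f(u)\chi_E+\kappa w\geq0$, we have $\langle w,\varphi\rangle\geq\mu(\varphi)$ for all nonnegative $\varphi\in\cH(\tilde E)$. Let $w_0\in\cH(\tilde E)$ be such that $\langle w_0,\cdot\rangle=\mu$ on $\cH(\tilde E)$. Testing with $(w_0-w)_+$ gives $w\geq w_0$. By the Cauchy--Schwarz inequality,
$$
\mu(\zeta)^2\leq\langle w_0,w_0\rangle\langle\zeta,\zeta\rangle=\mu(w_0)\langle\zeta,\zeta\rangle\leq\mu(w)\langle\zeta,\zeta\rangle.
$$
On the other hand, $(k'(u)-k'(0))w$ and $k(u)$ belong to $\cH(E)$. Therefore
\begin{align*}
k'(0)\mu(w)=\mu(k'(u)w)
&=\int_E\big(f(u)k'(u)-|\nabla u|^2k''(u)\big)w-\int\nabla k(u)\cdot\nabla w\\
&=\int_E\big(f(u)k'(u)-|\nabla u|^2k''(u)\big)w-\int_E\big(f(\tilde u)-f(u)\big)k(u).
\end{align*}
As $f(\tilde u)-f(u)\geq f'(u)w-Cw^2$, condition~\eqref{adm} bounds this quantity by $\int(w+C_kw^2)$. This proves~\eqref{gain}.

\emph{Step 2: Lipschitz continuity.} The function $k(s)=s/f_1(1)$ satisfies the assumptions of Step~1. Let $\zeta$ be a standard cutoff between the balls of center $x$ and radii $s$ and $2s$. Since $\ell<\infty$, inequality~\eqref{gain} gives $\mu(x+B_s)\leq Cs^{n-1}$ for all $x$ and all $s\leq s_0$, for some $s_0\in(0,1)$. The derivative in $s$ of the mean of $u$ over $x+\partial B_s$ is $\Delta u(x+B_s)/(\sigma s^m)$, which is thus uniformly bounded. It follows that the means $u_s(x)$ of $u$ over $x+B_s$ converge uniformly as $s\to0$. Hence $u$ has a continuous representative, and $|u-u_s|\leq Cs$. In particular, $E$ is open, and $u$ is a $C^3$ solution in $E$.

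Let $x\in E$, let $x_0$ be a nearest point of $\R^n\setminus E$, and set $d:=|x-x_0|$. If $3d\leq s_0$, then for $x'\in x+B_d$,
$$
u(x')\leq u_d(x')+Cd\leq3^nu_{3d}(x_0)+Cd\leq Cd .
$$
The interior gradient estimate gives $|\nabla u(x)|\leq C$. It gives the same bound directly if $3d>s_0$. Thus $u$ is Lipschitz, and it tends to $0$ at infinity because it is integrable.

\emph{Step 3: the choice of $k$.} Set $\gamma_0:=\gamma(u)$ and fix $\gamma>\gamma_0$. By Proposition~\ref{gradient}, $\gamma_0>0$, $\max u<M_\gamma$ and $|\nabla u|\leq G_\gamma(u)$. Since $k_\gamma''\leq0$, inequality~\eqref{eqk} implies~\eqref{adm}. Hence~\eqref{gain} holds for $k=k_\gamma$. Moreover, $\Delta\tilde u\geq-\max f$ and $u$ is Lipschitz, so the mean value inequality gives $\|w\|_\infty\leq Cs+Cs^{-n}\int w$ for all $s\in(0,1)$. Thus $\|w\|_\infty\to0$ as $h\to0$, uniformly in $\zeta$.

\emph{Step 4: blow-up.} Choose $x_j\in E$ with $u(x_j)\to0$ and $|\nabla u(x_j)|\to\gamma_0$. The distance $d_j$ from $x_j$ to $\R^n\setminus E$ tends to $0$. Otherwise, along a subsequence, $\nabla^2u$ would be bounded on balls of fixed radius around $x_j$, and $u\geq0$ would force $\nabla u(x_j)\to0$. For each $j$, choose orthonormal coordinates in which $0\notin E$ and $x_j=d_je_n$. Along a subsequence, $u(d_j\,\cdot)/d_j$ converges locally uniformly to a $\gamma_0$-Lipschitz function $u_0\geq0$. This function is harmonic in $e_n+B_1$ and in $\{u_0>0\}$, with $u_0(0)=0$ and $|\nabla u_0(e_n)|=\gamma_0$.

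In particular, $u_0>0$ in $e_n+B_1$. Let $\omega$ be the component of $\{u_0>0\}$ containing this ball. The derivative of $u_0$ in the direction of $\nabla u_0(e_n)$ attains its maximum at $e_n$, so $\nabla u_0$ is constant in $\omega$. Since $u_0(0)=0$ and $u_0>0$ in $e_n+B_1$, we get $u_0=\gamma_0x_n$ in $\omega$, and then $\omega=\{x_n>0\}$. The function $u_0-\gamma_0(x_n)_+$ is continuous, nonnegative and harmonic where it is positive, hence subharmonic. Therefore $\Delta u_0$ is at least $\gamma_0$ times the surface measure on $\{x_n=0\}$.

For large $T$, let $\alpha_T$ be the measure of the ball of radius $T$ in $\R^{n-1}$, and set
$$
\zeta_0(x',x_n):=\min\big(1,(T-|x'|)_+\big)\,\min\big(1+x_n,\,1-x_n/\sqrt T\big)_+,\qquad\zeta_j:=\zeta_0(\cdot/d_j).
$$
Then
\begin{gather*}
\liminf_{j\to\infty}d_j^{1-n}\mu(\zeta_j)\geq\gamma_0\alpha_T(1-C/T),\qquad
\lim_{j\to\infty}d_j^{2-n}\langle\zeta_j,\zeta_j\rangle\leq\alpha_T(1+C/\sqrt T),\\
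\limsup_{j\to\infty}d_j^{-n}\,|\{\zeta_j\neq0\}\setminus E|\leq\alpha_T .
\end{gather*}
The last bound holds because $u_0>0$ in $\{x_n>0\}$. We insert these estimates in~\eqref{gain}, let $j\to\infty$, and then let $T\to\infty$. This gives $k_\gamma'(0)\gamma_0^2\leq\ell$. By~\eqref{kprime} and Proposition~\ref{convex}, we get $\Lambda_{\gamma_0}\gamma_0^2/\gamma^2\leq\ell$, and it remains to let $\gamma\downarrow\gamma_0$.
\end{proof}

\section{Proof of Theorem~\ref{maintheo}}\label{mainproof}

Set $\Pi(R):=\cP(|B_R|)$. For $R_c<R\leq r<\infty$, we define
$$
A(R,r):=\sigma\int_0^RU_r(r-s)(R-s)^m\dd s,\qquad A(R,\infty):=\sigma\int_0^RY(s)(R-s)^m\dd s.
$$
Thus $A(R,r)$ is the population obtained by placing in $B_R$ the boundary profile of $U_r$. It increases from $\cB(|B_R|)$ to $A(R,\infty)$ as $r$ goes from $R$ to $\infty$. We use the convention $\Lambda(\infty):=1$.

\begin{myLem}\label{diffineq}
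For almost every $R>R_c$ and all $r\in[R,\infty]$,
$$
\Pi(R)>A(R,r)\quad\Longrightarrow\quad\Pi'(R)\geq\sigma R^m\Lambda(r).
$$
\end{myLem}

\begin{proof}
The function $\cP$ is nondecreasing, hence differentiable almost everywhere. Let $|B_R|$ be a point of differentiability and let $u$ be a maximizer. By Proposition~\ref{key}, $\Pi'(R)\geq\sigma R^m\Lambda_{\gamma(u)}$. If $r<\infty$ and $\gamma(u)\leq\beta(r)$, Corollary~\ref{BM} gives $\Pi(R)\leq A(R,r)$. Thus the assumption implies that $\gamma(u)>\beta(r)$ if $r<\infty$, and that $\gamma(u)\geq\beta_*$ if $r=\infty$. We conclude by Proposition~\ref{convex}.
\end{proof}

The next lemma provides barriers along which $r$ becomes infinite at a finite value of $R$.

\begin{myLem}\label{barrier}
There exists $R_1>R_c$ such that, for all $\varepsilon\in(0,1/R_1)$, the function $r(R):=(1/R-\varepsilon)^{-1}$ satisfies
$$
\frac{\mathrm d}{\mathrm dR}A(R,r(R))\leq\sigma R^m\Lambda(r(R))\qquad\text{for }R_1\leq R<1/\varepsilon .
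$$
\end{myLem}

\begin{proof}
Let $r\geq R$, with $R$ large. The constants below depend only on $n$ and $f$. We have
$$
\partial_RA=\sigma\int_0^Rg_r(r-s)(R-s)^m\dd s,\qquad\partial_rA=\sigma\int_0^R\eta_r(r-s)(R-s)^m\dd s,
$$
while~\eqref{Lambda} reads $\Lambda(r)=\int_0^r(g_r+\eta_r)(r-s)\,(1-s/r)^m\dd s$. The functions $g_r$ and $\eta_r$ are nonnegative, and $g_r(r-s)\to Y'(s)>0$ uniformly for $s\in[1,2]$. Therefore
\begin{equation}\label{est1}
\sigma R^m\Lambda(r)-\partial_RA-\partial_rA\geq cR^m\int_1^2\Big[\Big(1-\frac sr\Big)^m-\Big(1-\frac sR\Big)^m\Big]\dd s\geq cR^m\Big(\frac1R-\frac1r\Big).
\end{equation}
Next, the concavity of $k_{\beta(r)}$ and~\eqref{kprime} give $p_r\leq\beta(r)^{-2}\leq C$. By~\eqref{eta} and Green's formula,
$$
\partial_rA\leq\sigma\frac{R^m}{r^m}\int_0^r\eta_r\rho^m\dd\rho=m\sigma\frac{R^m}{r^m}\int_0^rp_rg_r\rho^{m-2}\dd\rho\leq C\frac{R^m}r\int_0^r\frac{g_r}\rho\dd\rho.
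$$
Since $U_r(r/2)\to1$, we have $f'(U_r)<0$ in $B_{r/2}$ for large $r$. Then $ng_r(\rho)/\rho$, which is the mean of $f(U_r)$ over $B_\rho$, increases on $(0,r/2)$. Hence the last integral is at most $2\int_{r/4}^rg_r/\rho\leq8/r$, and
\begin{equation}\label{est2}
0\leq\partial_rA\leq CR^m/r^2 .
\end{equation}
For $r=r(R)$ we have $r'-1=r^2(R^{-2}-r^{-2})\leq2\varepsilon r^2/R$. By~\eqref{est1} and~\eqref{est2},
$$
\frac{\mathrm d}{\mathrm dR}A(R,r(R))\leq\sigma R^m\Lambda(r)-c\varepsilon R^m+2C\varepsilon R^{m-1}.
$$
This proves the lemma, provided that $R_1$ is large enough.
\end{proof}

\begin{proof}[Proof of item~\ref{item1}]
We prove that $\cP=\cB$, using the following observation three times. Let $F\in C^1([a,b))$ satisfy $\Pi(a)>F(a)$, and assume that $\Pi'\geq F'$ at almost every point where $\Pi>F$. Then
\begin{equation}\label{obs}
\Pi-F\geq\Pi(a)-F(a)\qquad\text{on }[a,b).
\end{equation}
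Indeed, $\Pi$ is nondecreasing, so its increments are at least the integrals of $\Pi'$. Thus~\eqref{obs} holds on $[a,R]$ as soon as $\Pi>F$ on $[a,R)$, and then $\Pi>F$ also holds slightly to the right of $R$.

Assume that $\Pi(R_0)>A(R_0,R_0)$ for some $R_0>R_c$. By~\eqref{small}, it is enough to derive a contradiction.

First, take $F(R)=A(R,R)$, whose derivative is $\sigma R^m\Lambda(R)$. By Lemma~\ref{diffineq} and~\eqref{obs}, we get $\Pi(R_1)>A(R_1,R_1)$, where $R_1\geq R_0$ is as in Lemma~\ref{barrier}.

Second, choose $\varepsilon>0$ so small that $\Pi(R_1)>A(R_1,r(R_1))$, and take $F(R)=A(R,r(R))$ on $[R_1,R_2)$, where $R_2:=1/\varepsilon$. By Lemmas~\ref{diffineq} and~\ref{barrier}, inequality~\eqref{obs} holds. Letting $R\uparrow R_2$, we obtain $\Pi(R_2)>A(R_2,\infty)$.

Third, take $F(R)=A(R,\infty)$, for which $F'(R)=\sigma\int_0^RY'(s)(R-s)^m\dd s\leq\sigma R^m$. We deduce that $\Pi>F$ on $[R_2,\infty)$, and then that $\Pi'(R)\geq\sigma R^m$ almost everywhere on this interval. In other words, $V-\cP(V)$ stays bounded as $V\to\infty$.

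Let $u$ be a maximizer for a large volume $V$, and set $E:=\{u>0\}$. With constants independent of $V$, we have $\int_E(1-u)=V-\cP(V)\leq C$. Hence
$$
|\{0<u<1/2\}|\leq C\qquad\text{and}\qquad\int|\nabla u|^2=\int uf(u)\leq\kappa\int_E(1-u)\leq C.
$$
Thus the gradient of $\min(2u,1)$ is bounded in $\LL^1$, and the Sobolev inequality gives $|\{u\geq1/2\}|\leq C$. Therefore $V=|E|\leq C$, which is absurd.
\end{proof}

\begin{proof}[Proof of item~\ref{item2}]
Here $R>R_c$, and $u:=u_\Omega$ is a maximizer for $\cP(L)$. Since $\cP=\cB$, Proposition~\ref{key} applies with $\ell=\Lambda(R)$. The strict monotonicity in Proposition~\ref{convex} yields $\gamma(u)\leq\beta(R)$. By Corollary~\ref{BM}, $u^\#\leq U_R$ and $U_R^{-1}\circ u$ is $1$-Lipschitz. As the integrals are equal, $u^\#=U_R$, so $u(x_0)=U_R(0)$ at some point $x_0$. The Lipschitz bound then gives $u\geq U_R(\cdot-x_0)$, and the equality of the integrals forces $u=U_R(\cdot-x_0)$. Hence $\Omega$ contains almost every point of $x_0+B_R$, and we conclude since $|\Omega|\leq|B_R|$.
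\end{proof}

\begin{proof}[Proof of item~\ref{item3}]
For $t\in[0,1)$, set $f^t(s):=f(t+(1-t)s)/(1-t)$. This function satisfies~\eqref{H}, because $f'''\geq0$ and $(1-t)s\leq t+(1-t)s$. Let $\cS^t$ and $\cP^t=\cB^t$ be the corresponding objects. Set $u:=u_\Omega$ and
$$
\Phi(t):=\int(u-t)_+-\int(U_R-t)_+ .
$$
By Lemma~\ref{subsol}, $(u-t)_+/(1-t)\in\cS^t$. If the ball $\{U_R>t\}$ is not empty, then $(U_R-t)_+/(1-t)$ is the positive solution in this ball for the reaction $f^t$. In all cases,
$$
\frac{\Phi(t)}{1-t}\leq\cP^t(|\{u>t\}|)-\cP^t(|\{U_R>t\}|).
$$
Since $\cP^t$ is nondecreasing, $\Phi(t)>0$ implies $|\{u>t\}|>|\{U_R>t\}|$. Now $\Phi$ is Lipschitz and $\Phi'(t)=|\{U_R>t\}|-|\{u>t\}|$ almost everywhere, so $\Phi_+$ is nonincreasing. As $\Phi(0)\leq0$ by item~\ref{item1}, we get $\Phi\leq0$. The remaining assertions follow from the formula $j(s)=j'(0^+)s+\int_{(0,1)}(s-t)_+\dd j'(t)$, and by letting $p\to\infty$.
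\end{proof}

\section{Additional results and remarks}\label{addrem}

Under~\eqref{H}, an additional unit of volume brings less than one unit of population to a ball. For a reaction which saturates abruptly, this marginal gain can be very large near the survival threshold. It can then be profitable to remove volume from the saturated core and add it at the boundary. This is the idea of the following proof.

\begin{proof}[Proof of Theorem~\ref{counter}]
\emph{Step 1: the limit profiles in balls.} For $a\geq0$, let $w_a$ be the radial $C^1$ function which equals $1$ for $\rho\leq a$ and solves $-\Delta w_a=w_a$ for $\rho>a$. Let $R(a)$ be its first zero, and set
$$
V(a):=|B_{R(a)}|,\qquad J(a):=\int_{B_{R(a)}}w_a .
$$
The integral equation $w_a'(\rho)=-\rho^{-m}\int_a^\rho s^mw_a\dd s$ shows that $w_a\to w_0$ in $C^1_{\rm loc}$ as $a\to0$. For $a>0$, the derivative $\dot w:=\partial_aw_a$ solves the same differential equation on $(a,\infty)$, with $\dot w(a)=0$ and $\dot w'(a)=1$. Thus
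$$
\rho^m(\dot w'w_a-\dot ww_a')=a^m .
$$
It follows that $(\dot w/w_a)'\geq(a/\rho)^m$ on $(a,R(a))$. Hence $\dot w\geq0$ there, and $\dot w\geq2^{-m}aw_a$ on $(2a,R(a))$. At $\rho=R(a)$, the same identity gives $R'(a)=a^mR(a)^{-m}w_a'(R(a))^{-2}$. For small $a>0$, we therefore have
\begin{equation}\label{JV}
J'(a)\geq ca,\qquad ca^{n-1}\leq V'(a)\leq Ca^{n-1}.
\end{equation}

\emph{Step 2: perforating the core.} Let $v$ be the radial $C^1$ function which equals $w_a$ for $\rho\geq a$ and satisfies
$$
\rho^mv'(\rho)=\frac1{2n}\big(a^n-\max(\rho,a/2)^n\big)\qquad\text{for }0<\rho\leq a.
$$
Then $-\Delta v=1/2$ on $(a/2,a)$ and $\Delta v=0$ on $(0,a/2)$. Moreover, $0\leq1-v\leq Ca^n\rho^{2-n}$ on $(0,a)$, and $1-v\geq ca^n\rho^{2-n}$ on $(0,a/4)$. For small $a$, it follows that $v\geq1/2$ on $(a/2,a)$ and that $v$ vanishes at a radius $\varepsilon$ comparable to $a^{n/(n-2)}$. In the shell $\Sigma_0:=\{\varepsilon<|x|<R(a)\}$ we thus have
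$$
v\in\HH^1_0(\Sigma_0),\qquad0\leq v\leq1,\qquad-\Delta v\leq v,\qquad\int_{\Sigma_0}v\geq J(a)-Ca^{n+2}.
$$
Since $\varepsilon^n=o(a^n)$, estimate~\eqref{JV} gives $|\Sigma_0|=V(b)$ for some $b\in(a/2,a)$, and
$$
J(a)-J(b)\geq ca^{2-n}\varepsilon^n\geq ca^{4+\frac4{n-2}}.
$$
For $n\geq5$ this exponent is smaller than $n+2$. We fix $a$ so small that $\int_{\Sigma_0}v>J(b)$.

\emph{Step 3: finite exponents.} For $\theta<1$ close to $1$, set $\Sigma:=\theta^{-1}\Sigma_0$ and $\tilde v(x):=\theta v(\theta x)$. By continuity, we can fix $\theta$ such that $|\Sigma|=V(\tilde b)$ for some $\tilde b$ close to $b$, and $\int_\Sigma\tilde v>J(\tilde b)$. Let $q$ be so large that $\theta^{q-1}\leq1-\theta^2$. Then $-\Delta\tilde v\leq\theta^2\tilde v\leq\tilde v-\tilde v^q$ in $\Sigma$, and Lemma~\ref{subsol} gives $\cJ(\Sigma)>J(\tilde b)$.

Finally, let $U$ be the largest solution in $\Sigma^\#=B_{R(\tilde b)}$, which is radial, and set $w:=w_{\tilde b}$. We have $U\leq1=w$ for $\rho\leq\tilde b$. On $(\tilde b,R(\tilde b))$, the function $\rho^m(U'w-Uw')$ has derivative $\rho^mwU^q\geq0$ and vanishes at the right endpoint. Hence $U/w$ is nonincreasing there, and $U\leq w$. Thus $\cJ(\Sigma^\#)\leq J(\tilde b)<\cJ(\Sigma)$.
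\end{proof}

\begin{myRem}
The inequalities in items~\ref{item1} and~\ref{item3} remain true, for every weak solution $u$ of~\eqref{modele}, if the regularity in~\eqref{H} is weakened to $f\in C([0,1])\cap C^3((0,1])$, the inequalities being required on $(0,1]$. This covers the Gompertz law $-s\log s$ and the laws $s-s^q$ with $1<q\leq2$. Indeed, $f^\delta$ satisfies~\eqref{H} for $0<\delta<1$. By Lemma~\ref{subsol} and Theorem~\ref{maintheo} for $f^\delta$, we get $\int(u-t)_+\leq\int_{B_R}(U^\delta-t)_+$ for $t\geq\delta$, where $U^\delta\geq\delta$ is the solution in $B_R$ with boundary value $\delta$. As $\delta\to0$, a subsequence of $U^\delta$ converges uniformly to a solution of~\eqref{modele} in $B_R$. By~\cite{BO}, this solution is either $0$ or the unique positive one.
\end{myRem}

\begin{myRem}
Theorem~\ref{maintheo} does not assert the pointwise inequality $u_\Omega^\#\leq U_R$. We also leave open whether item~\ref{item1} holds for all concave reactions when $2\leq n\leq4$, and whether it persists when the lethal exterior is replaced by a large finite mortality rate.
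\end{myRem}

\appendix

\section{Notions and results on subsolutions}\label{appA}

Here we only assume that $f$ is Lipschitz and nonnegative on $[0,1]$, with $f(1)=0$. Let $H$ be either $\HH^1_0(\Omega)$, with $\Omega$ open and of finite measure, or $\cH(E)$, with $E$ measurable and of finite measure. A function $v\in H$ with $0\leq v\leq1$ is a \emph{subsolution in $H$} if $\int\nabla v\cdot\nabla\varphi\leq\int f(v)\varphi$ for all nonnegative $\varphi\in H$. It is a \emph{solution in $H$} if equality always holds.

\begin{myLem}\label{subsol}
\begin{enumerate}[label=\arabic*)]
\item If $v$ is a subsolution in $H$ and $0\leq t<1$, then $-\Delta(v-t)_+\leq f(v)\chi_{\{v>t\}}$ in $\mathcal D'(\R^n)$. In particular, $v\in\cS$.
\item Every element of $\cS\cap H$ is a subsolution in $H$.
\item There is a solution in $H$ which lies above every subsolution in $H$.
\end{enumerate}
\end{myLem}

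\begin{proof}
1) For a nonnegative $\varphi\in C_c^\infty(\R^n)$, use the test function $\varphi\min(1,(v-t)_+/\varepsilon)$. Drop the nonnegative term containing $|\nabla v|^2/\varepsilon$ and let $\varepsilon\to0$. Only the boundedness and the sign of $f$ are used here.

2) Every nonnegative element of $H$ is a limit in $\HH^1\cap\LL^1$ of nonnegative functions of $C_c^\infty(\R^n)$.

3) Let $\kappa>0$ be a Lipschitz constant of $f$. Set $v_0:=1$ and define $v_{j+1}\in H$ by
$$
\int(\nabla v_{j+1}\cdot\nabla\varphi+\kappa v_{j+1}\varphi)=\int(f(v_j)+\kappa v_j)\varphi\qquad\text{for all }\varphi\in H.
$$
Since $s\mapsto f(s)+\kappa s$ is nondecreasing, the weak maximum principle gives $v\leq v_{j+1}\leq v_j$ for every subsolution $v$, including $v=0$. The sequence $(v_j)_{j\geq1}$ is bounded in $\HH^1$, and its limit is the required solution.
\end{proof}

\section{Gradient comparison with radial solutions}\label{appB}

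Gradient bounds by one-dimensional models go back to Modica~\cite{MOD}, Kr\"oger~\cite{KRO}, and Bakry and Qian~\cite{BQ}. For semilinear Dirichlet problems in bounded $C^2$ domains, they are developed in~\cite{EGM}. We need a version with no assumption on the boundary, and we prove it by the same method. We assume~\eqref{H}.

\begin{myProp}\label{gradient}
Let $u:\R^n\to[0,1]$ be a nonzero Lipschitz function which tends to $0$ at infinity and solves $-\Delta u=f(u)$ in $E:=\{u>0\}$. Then, for all $\gamma>\gamma(u)$,
\begin{equation}\label{gradineq}
\max u<M_\gamma\qquad\text{and}\qquad|\nabla u|<G_\gamma(u)\ \text{ in }E.
\end{equation}
In particular, $\gamma(u)>0$.
\end{myProp}

\begin{proof}
The strong maximum principle gives $\max u<1$, so~\eqref{gradineq} holds for large $\gamma$. The set of those $\gamma>\gamma(u)$ for which it holds is open. Indeed, for nearby parameters the gradient bound holds on $\{0<u<\delta\}$ for a small $\delta$, by the definition of $\gamma(u)$, and it holds on the compact set $\{u\geq\delta\}$ by continuity. It remains to show that this set is closed in $(\gamma(u),\infty)$. At a limit point $\gamma$, we have $\max u\leq M_\gamma$, and $|\nabla u|\leq G_\gamma(u)$ on $\{0<u<M_\gamma\}$.

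Suppose that $u(x_0)=M_\gamma$. Then $M_\gamma<1$, so $\gamma=\beta(r)$ for some $r$. The continuous function $U_r^{-1}\circ u:\R^n\to[0,r]$ has a gradient of norm at most $1$ where its value is in $(0,r)$, so it is $1$-Lipschitz. Thus $u\geq U_r(\cdot-x_0)$ in $x_0+B_r$, with equality at $x_0$. By the strong maximum principle, the two functions coincide in this ball. This gives $\gamma(u)\geq\gamma$, a contradiction. Hence $\max u<M_\gamma$.

Set $S:=G_\gamma^2/2$, $\vartheta:=f+S'$ and $P:=\frac12|\nabla u|^2-S(u)\leq0$. Near a zero of $P$ in $E$, the vector $\nu:=\nabla u/|\nabla u|$ is well defined, and
\begin{gather*}
\Delta P=|\nabla^2u|^2-\vartheta'(u)|\nabla u|^2+S'(u)f(u),\\
|\nabla^2u|^2\geq u_{\nu\nu}^2+\frac{(f(u)+u_{\nu\nu})^2}m,\qquad u_{\nu\nu}=S'(u)+\frac{\partial_\nu P}{|\nabla u|}.
\end{gather*}
Therefore, locally,
$$
\Delta P\geq Z(u)-C|\nabla P|-C|P|,\qquad\text{where }Z:=\vartheta S'+\frac{\vartheta^2}m-2S\vartheta'.
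$$
If $\gamma=\beta(r)$, then $S'(U_r)=-g_r'$ and $\vartheta(U_r)=mg_r/\rho$, which gives $Z=0$. If $\gamma=\sqrt\tau\beta_*$, then $\vartheta=(1-\tau)f$ and
$$
Z(s)\geq\tau(\tau-1)\Big(f(s)^2+2f'(s)\int_s^1f\Big)\geq0,
$$
since the bracket vanishes at $s=1$ and has derivative $2f''(s)\int_s^1f\leq0$. By the strong maximum principle, the set $\{P=0\}$ is open and closed in $E$. If it were not empty, it would contain a component of $E$. The infimum of $u$ on this component is $0$, so again $\gamma(u)\geq G_\gamma(0)=\gamma$. This contradiction proves~\eqref{gradineq}. The last assertion holds because $M_\gamma\to0$ as $\gamma\to0$.
\end{proof}

\begin{myCor}\label{BM}
Let $u$ be as in Proposition~\ref{gradient}, with $|E|=|B_R|$. Assume that $R_c<R\leq r<\infty$ and $\gamma(u)\leq\beta(r)$. Then $\max u\leq U_r(0)$, the function $U_r^{-1}\circ u$ is $1$-Lipschitz on $\R^n$, and
$$
u^\#(x)\leq U_r(|x|+r-R)\qquad\text{for }x\in B_R.
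$$
In particular, $\int u\leq A(R,r)$.
\end{myCor}

\begin{proof}
By Proposition~\ref{gradient}, the first two assertions hold for every radius larger than $r$, and they pass to the limit. For $0<t<\max u$, they imply that $\{u>t\}+B_{r-U_r^{-1}(t)}\subset E$. By the Brunn--Minkowski inequality, the radius of $\{u>t\}^\#$ is at most $R-r+U_r^{-1}(t)$. This is the bound on $u^\#$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADHR}
M.~Alfaro, Y.~Du, F.~Hamel, and L.~Roques.
Thresholds, fragmentation and symmetrization in parabolic equations.
arXiv:2607.04807, 2026.

\bibitem{AJMV}
L.~Almeida, A.~Jacob de Cordemoy, A.~Moussa, and N.~Vauchelet.
Analysis of a toy model for optimal crop protection.
arXiv:2410.11733, 2024.

\bibitem{AC}
H.~W. Alt and L.~A. Caffarelli.
Existence and regularity for a minimum problem with free boundary.
{\em J. Reine Angew. Math.}, 325:105--144, 1981.

\bibitem{ATL}
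A.~Alvino, G.~Trombetti, and P.-L. Lions.
Comparison results for elliptic and parabolic equations via Schwarz symmetrization.
{\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7(2):37--65, 1990.

\bibitem{BQ}
D.~Bakry and Z.~Qian.
Some new results on eigenvectors via dimension, diameter, and Ricci curvature.
{\em Adv. Math.}, 155(1):98--153, 2000.

\bibitem{BAN}
C.~Bandle.
{\em Isoperimetric inequalities and applications}.
Pitman, Boston, 1980.

\bibitem{BO}
H.~Brezis and L.~Oswald.
Remarks on sublinear elliptic equations.
{\em Nonlinear Anal.}, 10(1):55--64, 1986.

\bibitem{BHP}
T.~Brian\c{c}on, M.~Hayouni, and M.~Pierre.
Lipschitz continuity of state functions in some optimal shaping.
{\em Calc. Var. Partial Differential Equations}, 23(1):13--32, 2005.

\bibitem{BMMTV}
G.~Buttazzo, F.~P. Maiale, D.~Mazzoleni, G.~Tortone, and B.~Velichkov.
Regularity of the optimal sets for a class of integral shape functionals.
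arXiv:2212.09118, 2022.

\bibitem{CC}
R.~S. Cantrell and C.~Cosner.
{\em Spatial ecology via reaction-diffusion equations}.
Wiley, Chichester, 2003.

\bibitem{EGM}
J.~M. Espinar, F.~Gonz\'alez-Ib\'a\~nez, and D.~A. Mar\'in.
Comparison methods for semilinear elliptic problems on Riemannian manifolds with a Ricci lower bound.
arXiv:2603.28479, 2026.

\bibitem{GIR}
L.~Girardin and B.~Maucourt.
Agro-ecological control of a pest-host system: preventing spreading.
{\em SIAM J. Appl. Math.}, 83(3):1172--1195, 2023.

\bibitem{HR}
F.~Hamel and E.~Russ.
Comparison results for semilinear elliptic equations using a new symmetrization method.
arXiv:1401.1726, 2014.

\bibitem{HMP}
A.~Henrot, I.~Mazari, and Y.~Privat.
Shape optimization of a Dirichlet type energy for semilinear elliptic partial differential equations.
arXiv:2005.08496, 2020.

\bibitem{KLE}
B.~Kleiner.
An isoperimetric comparison theorem.
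{\em Invent. Math.}, 108(1):37--47, 1992.

\bibitem{KRO}
P.~Kr\"oger.
On the spectral gap for compact manifolds.
{\em J. Differential Geom.}, 36(2):315--330, 1992.

\bibitem{PLL}
P.-L. Lions.
Quelques remarques sur la sym\'etrisation de Schwartz.
In {\em Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar}, volume~1. Pitman, London, 1980.

\bibitem{LIO}
P.-L. Lions.
The concentration-compactness principle in the calculus of variations. The locally compact case, part 1.
{\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 1(2):109--145, 1984.

\bibitem{LOU}
Y.~Lou.
On the effects of migration and spatial heterogeneity on single and multiple species.
{\em J. Differential Equations}, 223(2):400--426, 2006.

\bibitem{MNP}
I.~Mazari, G.~Nadin, and Y.~Privat.
Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate.
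{\em Comm. Partial Differential Equations}, 47(4):797--828, 2022.

\bibitem{MNT}
I.~Mazari, G.~Nadin, and A.~I. Toledo Marrero.
Optimisation of the total population size with respect to the initial condition for semilinear parabolic equations: two-scale expansions and symmetrisations.
arXiv:2104.01080, 2021.

\bibitem{MRB}
I.~Mazari and D.~Ruiz-Balet.
A fragmentation phenomenon for a non-energetic optimal control problem: optimisation of the total population size in logistic diffusive models.
arXiv:2005.08515, 2020.

\bibitem{MOD}
L.~Modica.
A gradient bound and a Liouville theorem for nonlinear Poisson equations.
{\em Comm. Pure Appl. Math.}, 38(5):679--684, 1985.

\bibitem{NY}
K.~Nagahara and E.~Yanagida.
Maximization of the total population in a reaction-diffusion model with logistic growth.
{\em Calc. Var. Partial Differential Equations}, 57(3):Paper No.~80, 2018.

\bibitem{SKE}
J.~G. Skellam.
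Random dispersal in theoretical populations.
{\em Biometrika}, 38:196--218, 1951.

\bibitem{TAL}
G.~Talenti.
Elliptic equations and rearrangements.
{\em Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 3(4):697--718, 1976.

\end{thebibliography}

\end{document}
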